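# On the Topological Price of Equalizing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic slack variables replace inequality constraints by equalities, but they can make the topology of the feasible set exponentially complicated. We ask how much complexity is unavoidable if arbitrary smooth lifts to closed manifolds, of any dimension, are admitted. The feasible set is assumed to be compact and connected and to satisfy LICQ. The lift must create no spurious critical points, and it must turn non-degenerate critical points into non-degenerate critical manifolds. We bound the sum of the mod 2 Betti numbers of such a lift from below in terms of the sets of constraints that cannot be active together. For a polygon with $p\ge5$ vertices the least possible value is exactly $p$. For a simple $n$-dimensional polytope with $m$ facets it is at least $1+m/(3n)$, and for suitable products of polygons it has order $m^{\lfloor n/2\rfloor}$. The only simple polytopes that lift to spheres are simplices. If the requirement on critical manifolds is dropped, an explicit lift at most doubles the sum of the Betti numbers.

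**Key words:** Betti number, Bott–Samelson cycle, iterated integral, Morse–Bott theory, quadratic slack

## 1. Introduction

Consider the minimization of a function $f$ over the set

$$M=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ g_j(x)\ge0,\ j\in J\},$$

where all functions are of class $C^\infty$ and $m=|J|\ge1$. Jongen and Stein [10] compare two ways to remove the inequalities. Quadratic slack variables lead to

$$\tilde M=\{(x,z)\mid h_i(x)=0,\ i\in I,\ g_j(x)=z_j^2,\ j\in J\}.$$

This reformulation is exact and preserves non-degeneracy, but it turns a polygon with $p$ vertices into a surface of Euler characteristic $(4-p)2^{p-2}$. Logarithmic smoothing turns every polytope into a sphere, but it only approximates the problem.

Is a complicated topology the price of the good properties of $\tilde M$, or is it a defect of one formula? A different reformulation might use many more variables, and additional dimensions can simplify topology. For instance, complex projective space is a lift of the simplex, and a circle bundle over it is a sphere. We show that, for compact connected $M$ under the linear independence constraint qualification, there are lower bounds for the Betti numbers of all exact, non-degenerate lifts, *whatever their dimension*. For polygons with at least five vertices the bound is attained. We also show that exactness alone forces no such growth.

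The correspondence of optimality conditions under lifts is studied in [5] for quadratic slacks and in [11] in general. For a simple polytope, $\tilde M$ is a real moment-angle manifold, and its mod 2 Betti numbers add up to at least $2^{m-n}$ (cf. [2, 15]). The small covers and quasitoric manifolds of [4], when they exist, are lifts for which this sum is the number of vertices. These results concern particular lifts with a group action.

Closest in method is the work on loop spaces of manifolds with a group action or a singular foliation [6, 7, 12, 16], which goes back to Bott and Samelson [1]. There one decides whether the homology of the loop space grows polynomially or exponentially in the degree. The growth rates depend on the codimensions of the singular strata, which are arbitrary in our problem. We also use Bott–Samelson cycles, but we count them by the length of the iterated integrals (cf. Chen [3]) that detect them. This count is independent of the dimension, and it needs neither symmetry nor simple connectivity.

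Section 2 introduces the class of lifts. Section 3 gives their normal form and the general lower bound (Theorem 3.2). Section 4 treats polygons (Theorem 4.1), arbitrary simple polytopes (Theorems 4.3 and 4.5), and products of polygons (Theorem 4.6). Section 5 constructs an exact lift that at most doubles the topological complexity (Theorem 5.1).

## 2. Basic notions

We use the terminology of [9, 10]. Let $J_0(x)=\{j\in J\mid g_j(x)=0\}$. The *linear independence constraint qualification (LICQ)* at $x\in M$ requires that $Dh_i(x)$, $i\in I$, and $Dg_j(x)$, $j\in J_0(x)$, are linearly independent. Their common kernel is denoted by $T_xM$. The following assumption is in force throughout.

ASSUMPTION 2.1. *The set $M$ is compact and connected, LICQ holds on $M$, and each inequality is active somewhere in $M$.*

Then $M$ is a manifold with corners, and $M^>=\{x\in M\mid J_0(x)=\emptyset\}$ is connected and dense. Near $x\in M$ the functions $g_j$, $j\in J_0(x)$, can be completed to *standard coordinates* on $M$ by a vector function $\xi$ with $\xi(x)=0$.

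A point $x\in M$ is *critical* for $f|_M$ if $DL(x)=0$ for a function $L=f-\sum_I\lambda_ih_i-\sum_{J_0(x)}\mu_jg_j$, with multipliers of any sign. It is *non-degenerate* if all $\mu_j\neq0$ and $D^2L(x)|_{T_xM}$ is non-singular. The numbers of negative and positive $\mu_j$ are LI and LCI. The numbers of negative and positive eigenvalues of $D^2L(x)|_{T_xM}$ are QI and QCI.

DEFINITION 2.2. An *equalization* of $M$ is a smooth map $\varphi:N\to\mathbb R^n$ from a compact connected manifold without boundary, with $\varphi(N)=M$. We write $N_x=\varphi^{-1}(x)$.

(i) It is *exact* if, for every smooth $f$, the critical set of $f\circ\varphi$ is the preimage of the critical set of $f|_M$.

(ii) It is *non-degenerate* if it is exact and, for every smooth $f$ and every non-degenerate critical point $x$ of $f|_M$, the fibre $N_x$ is a non-degenerate critical manifold of $f\circ\varphi$.

The last condition means that $N_x$ is a submanifold whose tangent spaces are the kernels of the Hessian. Its components may have different dimensions. By [10, Lemma 3.6 and Theorem 3.8], the projection $\tilde M\to M$ is a non-degenerate equalization.

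Homology and cohomology have coefficients in $\mathbb F_2$. We measure topological complexity by

$$b(N)=\sum_i\dim H^i(N).$$

Classes need not be homogeneous, and pairings are summed over all degrees.

A set $\sigma\subset J$ is *admissible* if $\sigma\subset J_0(x)$ for some $x\in M$. By LICQ we can then achieve $\sigma=J_0(x)$. A *conflict* is a minimal non-admissible set. The *conflict graph* $\Gamma$ has vertex set $J$, and its edges are the conflicts with two elements. We denote the largest eigenvalue of its adjacency matrix by $\rho(\Gamma)$.

## 3. A general lower bound

Locally, every non-degenerate equalization consists of vector-valued quadratic slacks.

LEMMA 3.1. *An equalization is non-degenerate if and only if the following holds for all $x\in M$ and $y\in N_x$. There are coordinates $((u_j)_{j\in J_0(x)},\,\xi\circ\varphi,\,w)$ centred at $y$, with $u_j\in\mathbb R^{d_j}$ and $d_j\ge1$, such that*

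$$g_j\circ\varphi=|u_j|^2,\qquad j\in J_0(x).\tag{1}$$

*Proof.* Sufficiency follows by differentiating $f\circ\varphi$ in these coordinates. For necessity fix $x$, and put $\sigma=J_0(x)$, $g_0=|\xi|^2$ and $G_j=g_j\circ\varphi$. Sums in this proof run over $\sigma\cup\{0\}$. No non-zero linear function of $\xi$ is critical at $x$. Hence, by exactness, $\xi\circ\varphi$ is a submersion along $N_x$.

If all $\mu_j\ne0$, then $x$ is a non-degenerate critical point of $\sum\mu_jg_j$, and it is the only critical point in the chart. So $N_x$ is a submanifold. By the Morse–Bott lemma (cf. [13]) we identify a neighbourhood of $N_x$ with a neighbourhood of the zero section in its normal bundle $\nu$, such that $\sum G_j(v)=|v|^2$.

Let $Q_j$ be the quadratic part of $G_j$ on the fibres of $\nu$. Since $\sum\mu_jQ_j$ is non-singular, $Q_j-\lambda|v|^2$ is non-singular for $\lambda\notin\{0,1\}$. Thus $Q_j$ is the form of the orthogonal projection onto a subbundle $\nu_j$. These projections add up to the identity, so $\nu=\bigoplus\nu_j$ is an orthogonal sum.

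Fix $j\in\sigma$. Near $N_x$, let $W$ be the set where the derivative of $G_j$ in the directions of $\nu_j$ vanishes. It contains the zeros of $G_j$. By the implicit function theorem it is a graph over $\nu_j^\perp$, tangent to $\nu_j^\perp$ along $N_x$. We claim that $G_j=0$ on $W$ near $N_x$. This is clear where $\nu_j^\perp=0$.

Otherwise consider the smooth family $\psi_t(v)=t^{-2}G_j(tv)$ on the unit sphere bundle $S(\nu)$, with $\psi_0=Q_j$. Let $v$ be critical for $\psi_t$, with $t>0$ small. By exactness, $\varphi(tv)\neq x$ is critical for $g_j-\lambda\sum g_i$ with some $\lambda$. Hence $\lambda\in\{0,1\}$, and then $\psi_t(v)=\lambda$.

The function $\psi_0$ has the non-degenerate manifold of minima $C=S(\nu_j^\perp)$. Minimizing $\psi_t$ on small discs normal to $C$ gives a smooth graph $C_t$ over $C$, and critical points of $\psi_t|_{C_t}$ are critical for $\psi_t$. The maximum of $\psi_t$ on $C_t$ is therefore a critical value smaller than $1$, so it is $0$. Thus $tC_t\subset W\cap\{|v|=t\}$. Both sets are graphs over $C$, so they coincide. This proves the claim.

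It follows that the zero set of $G_j$ is a non-degenerate critical manifold, with tangent space $T_yN_x\oplus\nu_j^\perp$ at $y$. Its codimension is positive, since $N$ is connected and $\varphi$ is onto. The Morse–Bott lemma gives $G_j=|u_j|^2$ near $y$. The splitting of $\nu$ shows that the $u_j$ and $\xi\circ\varphi$ are part of a coordinate system. $\square$

Our main result reads as follows.

THEOREM 3.2. *If $\rho=\rho(\Gamma)>1$, then every non-degenerate equalization of $M$ satisfies*

$$b(N)\ \ge\ \rho+2+\frac1\rho .$$

We prepare the proof by three lemmas. Let $\varphi$ be non-degenerate. By (1), the sets $Z_j=\{g_j\circ\varphi=0\}$ are submanifolds in general position. From now on $\nu_j$ is the normal bundle of $Z_j$, and $U_j\in H^*(N,N\setminus Z_j)$ is its Thom class.

Polar coordinates in all $u_j$ define the spherical blow-up $\pi:\hat N\to N$ along the $Z_j$. If we use $\sqrt{g_j}$ and $\xi$ as coordinates on $M$, the proper map $\varphi\circ\pi$ is locally a product projection. By Ehresmann's argument it is a fibre bundle over $M$. Its fibre over $x$ is the fibre product over $N_x$ of the sphere bundles $S(\nu_j)$, $j\in J_0(x)$.

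Fix $x_0\in M^>$ and $y_0\in F:=N_{x_0}$. Let $X$ be the space of paths $c:[0,1]\to N$ with $c(0)=y_0$ and $c(1)\in F$.

A *word* of *length* $r$ is a sequence $\omega=(\sigma_1,\dots,\sigma_r)$ of non-empty admissible sets such that no $\sigma_a\cup\sigma_{a+1}$ is admissible. Its *weight* is $|\omega|=\sum|\sigma_a|$. Put $\Delta^r=\{0\le\tau_1\le\dots\le\tau_r\le1\}$ and $e_a(c,\tau)=c(\tau_a)$. On $X\times\partial\Delta^r$ the conditions $c(\tau_a)\in Z_j$, $j\in\sigma_a$, cannot all hold. Hence we obtain a class

$$\prod_{a=1}^r\ \prod_{j\in\sigma_a}e_a^*U_j\ \in\ H^*(X\times\Delta^r,\,X\times\partial\Delta^r).\tag{2}$$

Its integral over $\Delta^r$ is denoted by $\mathcal I(\omega)\in H^*(X)$. Let $V_r$ be the span of the $\mathcal I(\omega)$ for words of length at most $r$. Put $H=H^*(N)$ and $\beta_i=\dim\operatorname{Tor}_i^H(\mathbb F_2,\mathbb F_2)$.

LEMMA 3.3. *We have $\dim V_r\le b(F)\,(\beta_0+\dots+\beta_r)$.*

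*Proof.* Call a singular simplex of $N$ *small* if it lies in one of the open sets $\{y\mid J_0(\varphi(y))\subset\sigma\}$, $\sigma$ admissible. These sets cover $N$. Let $A$ be the algebra of cochains on small simplices that vanish on the simplices in $\{y_0\}$. Its cohomology is the augmentation ideal of $H$. Consider the truncated bar complexes

$$\mathcal B_r=\bigoplus_{i\le r}A^{\otimes i}\otimes C^*(F).$$

The differential is the sum of the coboundaries of the factors and the cup products of neighbouring factors.

Filter $\mathcal B_{r+1}$ by $i$. For $i\le r$, the second page of the spectral sequence is $\operatorname{Tor}_i^H(\mathbb F_2,H^*(F))$. This space has dimension at most $b(F)\beta_i$, because the $H$-module $H^*(F)$ has $b(F)$ composition factors $\mathbb F_2$. So the image of the homology of $\mathcal B_r$ in that of $\mathcal B_{r+1}$ has dimension at most $b(F)\sum_{i\le r}\beta_i$.

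Represent $U_j$ by a cocycle in $A$ that vanishes on simplices missing $Z_j$. Let $\alpha_\sigma$ be the product of these cocycles over $j\in\sigma$, in a fixed order. A product whose indices form a non-admissible set is zero in $A$, and $\alpha_\sigma$ vanishes on $F$. Hence each word $\omega$ of length $i\le r$ gives a cycle

$$\alpha(\omega)=\alpha_{\sigma_1}\otimes\dots\otimes\alpha_{\sigma_i}\otimes1\in\mathcal B_r.$$

For a singular cycle $\zeta$ in $X$ define a linear form on $\mathcal B_{r+1}$ by

$$a_1\otimes\dots\otimes a_i\otimes a\ \mapsto\ (e_1^*a_1\cup\dots\cup e_i^*a_i\cup e^*a)\big(\mathrm{Sd}^l(\zeta\times\Delta^i)\big).$$

Here $e(c,\tau)=c(1)$, $\mathrm{Sd}$ is barycentric subdivision, and $l$ is so large that all occurring simplices have small images. This form vanishes on boundaries. Indeed, the faces $\tau_a=\tau_{a+1}$ and $\tau_i=1$ of $\Delta^i$ produce the products in the bar differential, and the face $\tau_1=0$ contributes zero. The value of the form on $\alpha(\omega)$ is $\langle\mathcal I(\omega),\zeta\rangle$.

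Thus every linear relation between the homology classes of the $\alpha(\omega)$ in $\mathcal B_{r+1}$ also holds between the $\mathcal I(\omega)$. $\square$

To see that many $\mathcal I(\omega)$ are independent, we construct cycles in $X$. We start from two kinds of families of loops in $M$, based at $x_0$, which we call *blocks*.

* The *block* $\{j\}$ is a single loop. It stays in $M^>$, except at one time $t_j$, when exactly $g_j$ is active.

* If $M$ is a polytope with affine $g_j$, there is also a *block* for each conflict $K$. Its parameter space is the $(|K|-2)$-sphere
$$\Big\{(t_j)_{j\in K}\ \Big|\ \sum(t_j-\tfrac12)=0,\ \ \sum(t_j-\tfrac12)^2=\tfrac1{25}\Big\}.$$
Choose $x_j\in M$ with $J_0(x_j)=K\setminus\{j\}$. For $\frac14\le t\le\frac34$ the loop is $\sum(t-t_j)^2x_j\big/\sum(t-t_j)^2$, and its ends are joined to $x_0$ by segments. For $j\in K$ the constraint $g_j$ is active exactly at time $t_j$. The other constraints are never active.

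Concatenating finitely many blocks gives loops $\gamma_s:[0,1]\to M$, where $s$ ranges over the product $S$ of the parameter spaces. Each element of each block accounts for one *contact* with the boundary. Let $R$ be the number of contacts. Contact $k$ has an index $j(k)\in J$ and a time $t_k(s)$.

Trivialize the pull-back of $\hat N\to M$ to $S\times[0,1]$. This gives a map $\Phi:F\times S\times[0,1]\to\hat N$ over $\gamma_s(t)$, with $\Phi(y,s,0)=y$. Let $Y\subset S\times X$ consist of the pairs $(s,c)$ such that, on each time interval without contacts, $c(t)=\pi\Phi(y,s,t)$ for some constant $y\in F$.

The equations $t_k=t_{k'}$ cut $S$ into cells. On a closed cell of top dimension, number the contacts chronologically. Over this cell, $Y$ is the top of a tower of sphere bundles

$$Y_R\to Y_{R-1}\to\dots\to Y_0=\text{cell}.\tag{3}$$

Here $Y_k$ records $s$ and $y_1,\dots,y_k\in F$, where $\Phi(y_k,s,t_k(s))$ may differ from $\Phi(y_{k-1},s,t_k(s))$ only in the factor $S(\nu_{j(k)})$. This description is also valid on the boundary of the cell. There, simultaneous contacts change different factors of a fibre product, so the intermediate $y_k$ are determined by the path.

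Thus $Y\to S$ is a fibre bundle over each closed cell of a finite regular cell decomposition, and hence it is a fibre bundle. In particular $Y$ is a closed topological manifold. Let $[Y]\in H_*(X)$ be the image of the sum of the fundamental classes of its components. For blocks of the first kind this is the construction of Bott and Samelson [1].

A *match* for a word $\omega$ is a pair $(s,\tau)\in S\times\Delta^r$ with $\sigma_a\subset J_0(\gamma_s(\tau_a))$ for all $a$. The blocks *spell* $\omega$ if $\omega$ arises from their sequence by keeping the blocks $\{j\}$ and splitting each conflict into two consecutive letters.

LEMMA 3.4.

(i) *If $\langle\mathcal I(\omega),[Y]\rangle\ne0$, then $\omega$ has a match and $|\omega|\le R$. If moreover $|\omega|=R$, then $\omega$ arises by partitioning each block, in the given order, into admissible sets.*

(ii) *If the blocks spell $\omega$, then $\langle\mathcal I(\omega),[Y]\rangle=1$.*

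(iii) *Let $\omega$ and $\omega'$ involve disjoint sets of indices. Then $\langle\mathcal I(\omega)\mathcal I(\omega'),[Y]\rangle$ vanishes unless both words have a match. It equals $1$ if $Y$ is built from blocks spelling $\omega$, followed by blocks spelling $\omega'$.*

*Proof.* (i) The pull-back of (2) to $Y\times\Delta^r$ is supported over the set of matches. In a match the $\tau_a$ increase strictly. So the pairs $(a,j)$ with $j\in\sigma_a$ use distinct contacts. If $|\omega|=R$, they use all contacts. This proves (i).

(ii) There is exactly one match. In a block split as $(\sigma',\sigma'')$, the times $t_j$ have to be constant on $\sigma'$ and on $\sigma''$, and smaller on $\sigma'$. This singles out one point of the parameter sphere.

Let $a(k)$ be the position of the letter that uses contact $k$. The $R$ functions $\tau_{a(k)}-t_k(s)$ are local coordinates on $S\times\Delta^r$ at the match. Indeed, this space has dimension $R$, and at the chosen point a tangent vector to the sphere that is constant on $\sigma'$ and on $\sigma''$ is zero.

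In the factor of (2) that belongs to contact $k$, shift the evaluation time by a small $\varepsilon_k$. During this homotopy the support stays over a small neighbourhood of the match, so the pairing does not change. Afterwards the support lies over the single point where all

$$v_k=\tau_{a(k)}+\varepsilon_k-t_k(s)$$

vanish. We choose distinct $\varepsilon_k$, so that the contact times at this point are distinct.

Over a small box $D$ in the coordinates $v_k$, the tower (3) is the product of $D$ and a tower $Y^0_R\to\dots\to Y^0_0=\text{point}$. The $k$-th factor is pulled back from $(D,\{v_k\ne0\})\times Y_k^0$. So it has the form $\delta_k\times\eta_k$, where $\delta_k$ generates $H^1(D,\{v_k\neq0\})$ and $\eta_k\in H^*(Y_k^0)$.

Consider a fibre $S^{d-1}$ of $Y_k^0\to Y_{k-1}^0$, and let $v_k$ run through a small interval. Up to homotopy, evaluation maps the half $v_k\le0$ of this cylinder to one arc, and the half $v_k\ge0$ to a normal disc of $Z_{j(k)}$ in polar coordinates. For $d=1$ the arc is counted twice. Hence the Thom class has value $1$ on the cylinder.

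Thus $\eta_k$, which has degree $d-1$ on the component in question, has fibre integral $1$. Integrating down the tower gives $\langle\eta_1\cdots\eta_R,[Y_R^0]\rangle=1$. Since $\delta_1\cdots\delta_R$ generates $H^R(D,D\setminus\{0\})$, assertion (ii) follows.

(iii) The product is the integral of the product of the two classes (2) over $\Delta^r\times\Delta^{r'}$. The same arguments apply on this domain. $\square$

The last ingredient is a length count that exploits Poincaré duality.

LEMMA 3.5. *Let $\rho>1$ and $C>0$. If $\dim V_r\ge C\rho^r$ for infinitely many $r$, then $b(N)\ge\rho+2+1/\rho$.*

*Proof.* The algebra $H$ is commutative and local, with maximal ideal $\mathfrak m\neq0$. It is self-injective by Poincaré duality. Write the minimal free resolution of $\Omega_0=\mathbb F_2$ as

$$0\to\Omega_{i+1}\to H^{\oplus\beta_i}\to\Omega_i\to0.$$

Over a self-injective algebra the syzygies of a non-free indecomposable module are non-free and indecomposable [8]. By Lemma 3.3 the $\beta_i$ are unbounded, so no $\Omega_i$ with $i\ge1$ is isomorphic to $\mathbb F_2$. Hence its socle lies in $\mathfrak m\Omega_i$, since otherwise a summand $\mathbb F_2$ would split off.

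The socle of $H$ annihilates $\Omega_{i-1}$, so $\Omega_i$ contains the socle of $H^{\oplus\beta_{i-1}}$. Therefore $\dim\Omega_i\ge\beta_i+\beta_{i-1}$, and

$$b(N)\beta_i=\dim\Omega_i+\dim\Omega_{i+1}\ge\beta_{i-1}+2\beta_i+\beta_{i+1},\qquad i\ge1.$$

Define $\kappa\ge1$ by $\kappa+1/\kappa=\max\{b(N)-2,\,2\}$. Then $\beta_{i+1}-\beta_i/\kappa\le\kappa(\beta_i-\beta_{i-1}/\kappa)$, which implies $\beta_i=O(i\kappa^i)$. Lemma 3.3 gives $\kappa\ge\rho>1$. Hence $b(N)-2=\kappa+1/\kappa\ge\rho+1/\rho$. $\square$

*Proof of Theorem 3.2.* A walk $(j_1,\dots,j_r)$ in $\Gamma$ defines the word $(\{j_1\},\dots,\{j_r\})$ and a cycle with the same blocks. By Lemma 3.4, the matrix of pairings between these words and cycles is the identity. There are at least $\rho^{r-1}$ such walks, so Lemma 3.5 applies. $\square$

## 4. Polytopes

In this section $M\subset\mathbb R^n$ is an $n$-dimensional polytope, $I=\emptyset$, and the $g_j$ are affine. Assumption 2.1 then says that $M$ is simple and that the $g_j$ define its $m$ facets. We begin with the example of [10, Theorem 3.10], where quadratic slacks give $b(\tilde M)=(p-4)2^{p-2}+4$.

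THEOREM 4.1. *Let $M$ be a polygon with $p\ge5$ vertices. The minimum of $b(N)$ over all non-degenerate equalizations of $M$, of all dimensions, equals $p$.*

*Proof.* The conflict graph is regular of degree $p-3$. Theorem 3.2 gives $b(N)\ge p-1+1/(p-3)$, so $b(N)\ge p$.

Equality holds for the small covers of [4]. Label the edges by non-zero vectors in $\mathbb F_2^2$, with different labels on adjacent edges. The kernel of the resulting map $\mathbb F_2^p\to\mathbb F_2^2$ acts freely on $\tilde M$ by sign changes of the slack variables. The quotient is a non-degenerate equalization. It is a connected surface with $\chi=4-p$, so $b=4-\chi=p$. $\square$

For many polytopes in dimension $n\ge4$ any two facets meet, so that $\Gamma$ has no edges. Then the larger conflicts take over. Let $D_j$ be the number of conflicts that contain $j$, and put

$$\rho_M=\max\Big\{\rho(\Gamma),\ \max_j\sqrt{D_j}\Big\}\ \ge1.$$

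LEMMA 4.2. *If $\rho_M>1$, then every non-degenerate equalization satisfies $b(N)\ge\rho_M+2+1/\rho_M$.*

*Proof.* By Theorem 3.2 we may assume $\rho_M=\sqrt{D_j}$. A sequence $K_1,\dots,K_q$ of conflicts containing $j$, read as blocks, spells the word

$$(\{j\},\,K_1\setminus\{j\},\ \dots,\ \{j\},\,K_q\setminus\{j\})$$

of length $2q$. Suppose that one of these words pairs non-trivially with the cycle of a sequence of the same weight. By Lemma 3.4(i) the word partitions the blocks of this sequence. Each block needs at least two letters, hence gets exactly two, and the two sequences agree.

Ordered by weight, the matrix of pairings is thus triangular with unit diagonal. So $\dim V_{2q}\ge D_j^q$, and Lemma 3.5 applies. $\square$

THEOREM 4.3. *Every non-degenerate equalization of a simple $n$-dimensional polytope with $m$ facets satisfies*

$$b(N)\ \ge\ 1+\frac m{3n}.$$

REMARK 4.4. For $n=3$ the least possible value of $b(N)$ always lies between $m-4$ and $2m-4$. In fact, $\rho(\Gamma)$ is at least the average degree $m-7+12/m$. So Theorem 3.2 gives the lower bound for $m\ge7$, and it is trivial for $m\le6$. By the four colour theorem there is a small cover, and for it $b$ equals the number $2m-4$ of vertices (cf. [4]).

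*Proof of Theorem 4.3.* Put $\rho=\rho_M$. There are at most $m\rho/2$ conflicts with two elements and at most $m\rho^2/3$ larger ones. Select each index independently with probability $1/(2\rho)$, and then delete one index from each conflict that was selected entirely. The remaining set is admissible, so it has at most $n$ elements. Taking expectations yields

$$n\ \ge\ \frac m{2\rho}-\frac{m\rho}2\cdot\frac1{4\rho^2}-\frac{m\rho^2}3\cdot\frac1{8\rho^3}=\frac m{3\rho}.$$

Finally $b(N)\ge1+\rho$, by Lemma 4.2 if $\rho>1$ and trivially if $\rho=1$. $\square$

Logarithmic smoothing produces a sphere from every polytope [10, Theorem 4.5]. Non-degenerate equalizations behave quite differently.

THEOREM 4.5. *A simple polytope has a non-degenerate equalization by a manifold homeomorphic to a sphere, of any dimension, if and only if it is a simplex.*

*Proof.* For a simplex, $\tilde M$ is diffeomorphic to an ellipsoid. Conversely, let $N$ be a sphere. We may assume $n\ge2$, so that $N$ is simply connected. Lemma 4.2 gives $\rho_M=1$. Hence the conflicts are pairwise disjoint.

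Suppose that there are two conflicts $K$ and $K'$. Split $K$ into two letters, and let $\omega_q$ repeat this pair $q$ times. Define $\omega'_{q'}$ from $K'$ in the same way. Let $Y_{q,q'}$ be built from $q$ blocks $K$, followed by $q'$ blocks $K'$. By Lemma 3.4(iii),

$$\langle\mathcal I(\omega_l)\,\mathcal I(\omega'_{l'}),[Y_{q,q'}]\rangle$$

vanishes unless $l\le q$ and $l'\le q'$, and it equals $1$ for $(l,l')=(q,q')$. Letting $1\le q,q'\le T$, we obtain $T^2$ independent elements of $H_*(X)$ in degrees $O(T)$.

On the other hand, $X\to F$ is induced from the path fibration of $N$. Its fibre is the loop space of a sphere, whose Betti numbers are at most $1$. By the Serre spectral sequence, the homology of $X$ in degrees $O(T)$ has dimension $O(T)$. This is a contradiction.

So there is only one conflict $K$. An index outside $K$ could be added to every admissible set, and its constraint would be active at all vertices. This is impossible. Hence $K=J$ and $m-1\le n$, so $M$ is a simplex. $\square$

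In fixed dimension a polytope has $O(m^{\lfloor n/2\rfloor})$ vertices. A different argument shows that Betti numbers of this order can be unavoidable.

THEOREM 4.6. *Let $M$ be a product of polygons with even numbers $p_1,\dots,p_k\ge6$ of vertices, possibly multiplied by an interval. Then every non-degenerate equalization satisfies*

$$b(N)\ \ge\ \prod_{i=1}^k\frac{p_i-4}4\ \ge\ 12^{-k}\,p_1\cdots p_k .$$

REMARK 4.7. The product of the surfaces from Theorem 4.1 has $b=p_1\cdots p_k$, and an interval contributes a factor $2$. For fixed $n$ and equal $p_i$, the least possible complexity of these polytopes therefore has order exactly $m^{\lfloor n/2\rfloor}$.

*Proof of Theorem 4.6.* First let $\varphi$ map a closed, possibly disconnected manifold onto a $p$-gon, with $p$ even, and let it have the local form (1). We show

$$b(N)\ge\tfrac14(p-4)\,b(F).\tag{4}$$

Put $Z=\varphi^{-1}(\partial M)$. Since $N\setminus Z\cong F\times\mathbb R^2$, we have $b(Z)\le b(N)+b(F)$.

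Number the edges cyclically, and let $\alpha$ be a cocycle on $N$ representing the sum of the $U_j$ with odd $j$. For $W\subset N$ let $\mathcal H(W)$ be the homology of the ungraded mapping cone of multiplication by $\alpha$ on $C^*(W)$. These groups are invariant under deformation retractions, they have Mayer–Vietoris sequences, and $\dim\mathcal H(W)\le2b(W)$.

Let $E_j$ be a fibre over the open edge $j$. The Gysin sequence yields the following values.

* For odd $j$, the class of $\alpha$ restricts on $E_j$ to the Euler class of $\nu_j$, whose sphere bundle is $F$. So $\dim\mathcal H(E_j)=b(F)$.
* For even $j$ it restricts to zero. So $\dim\mathcal H(E_j)=2b(E_j)$.
* At a vertex $x$ between an even edge $j$ and an odd edge $i$, it restricts to the Euler class of $\nu_i|_{N_x}$, whose sphere bundle is $E_j$. So $\dim\mathcal H(N_x)=b(E_j)$.

Cover $Z$ by the preimages of the open stars of the vertices of $\partial M$. Each is a union of two open disc bundles over $N_x$, and the overlaps retract to the $E_j$. Every even edge has two vertices, so Mayer–Vietoris gives

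$$2b(Z)\ge\dim\mathcal H(Z)\ge\sum_j\dim\mathcal H(E_j)-\sum_x\dim\mathcal H(N_x)=\frac p2\,b(F).$$

This proves (4).

For a product, compose $\varphi$ with the projection to the first polygon. The composition has the form (1). So does the map from its fibre over an interior point to the product of the remaining factors. The assertion follows from (4) by induction. $\square$

## 5. An exact approach that only doubles

We now show that non-degeneracy cannot be omitted from the lower bounds. Let $k=\max_{x\in M}|J_0(x)|$, and choose vectors $a_j\in\mathbb R^k$, $j\in J$, any $k$ of which are linearly independent. Define the smooth function $\theta$ by $\theta(t)=0$ for $t\le0$ and $\theta'(t)=e^{t-1/t}$ for $t>0$. Let $N^*\subset\mathbb R^n\times\mathbb R^k\times\mathbb R^m$ be the solution set of

$$h_i(x)=0,\qquad g_j(x)=e^{w_j}(a_j^\top z)^2+\theta(w_j),\qquad\sum_{j\in J}\theta(-w_j)=1.\tag{5}$$

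Pairs of one-sided functions such as $\theta(w),\theta(-w)$ are used by Stein [14] to lift complementarity constraints.

THEOREM 5.1. *Under Assumption 2.1 the system (5) satisfies LICQ, and $\varphi(x,z,w)=x$ is an exact equalization with the following properties.*

(i) *A point $y\in N^*$ is a local minimizer of $f\circ\varphi$ if and only if $\varphi(y)$ is one of $f|_M$. Over a non-degenerate critical point, the Hessian of $f\circ\varphi$ has $LI+QI$ negative and $LCI+QCI$ positive eigenvalues.*

(ii) *We have $b(N^*)\le2b(M)$. For a simple polytope as in Section 4, $N^*$ is diffeomorphic to $S^{2n-1}$.*

*Proof.* The set $N^*$ is compact. For $x\in M^>$ the middle equations determine $w$ continuously from $z$. The sum $\sum\theta(-w_j)$ is zero at $z=0$ and tends to infinity with $|z|$. So $\varphi(N^*)$ contains $M^>$, and hence it equals $M$.

Put $s_j=e^{w_j}(a_j^\top z)^2$. Suppose that $(Df(x),0,0)$ is a linear combination of the derivatives of the equations (5), with multipliers $\lambda_i,\mu_j,\kappa$. The $z$-component, multiplied by $z$, and the $w_j$-components give

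$$\sum_j\mu_js_j=0,\qquad\mu_j\big(s_j+\theta'(w_j)\big)+\kappa\,\theta'(-w_j)=0.$$

For $w_j>0$ we get $\mu_j=0$. Summing over $j$ then yields $\kappa\sum\theta'(-w_j)=0$, so $\kappa=0$. It follows that $\mu_jg_j(x)=0$ for all $j$. Now the $x$-component shows that $x$ is critical for $f|_M$. With $f=0$ it shows LICQ for (5). Conversely, preimages of critical points are critical, because $g_j\circ\varphi$ is minimal at its zeros. Connectedness of $N^*$ is proved under (ii).

(i) Fix $y=(x,z,w)\in N^*$. For $j\in J_0(x)$ we have $a_j^\top z=0$ and $w_j\le0$, and we put $u_j=e^{w_j/2}a_j^\top z$. If $w_j=0$ for such a $j$, then $\partial/\partial w_j$ is tangent to $N^*$ at $y$. Keeping these $w_j$ at zero therefore defines a submanifold $N'$ near $y$. We claim that $((u_j),\xi\circ\varphi)$ is a submersion on $N'$.

Given $dx\in T_xM$ and $dz$, the linearized equations of the inactive constraints determine their $dw_j$. It remains to satisfy $\sum\theta'(-w_j)\,dw_j=0$. If $w_j<0$ for some active $j$, we adjust this $dw_j$. Otherwise we add $tz$ to $dz$. This leaves the $du_j$ unchanged and changes $dw_j$ by $-2t$ wherever $w_j<0$, so a suitable $t$ works. Since the active $a_j$ are independent, the claim follows.

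On $N'$ we have $g_j\circ\varphi=u_j^2$ near $y$. So $\varphi$ is open, and local minimizers correspond. On $N^*$ the difference $g_j\circ\varphi-u_j^2$ is flat at $y$. Hence the Hessian of $f\circ\varphi$ is the pull-back of $D^2L(x)|_{T_xM}\oplus\operatorname{diag}(2\mu_j)$ under a surjection. This proves (i).

(ii) Replace $(a_j^\top z)^2$ in (5) by $(a_j^\top z)^2+\varepsilon$. By LICQ and uniform compactness, the diffeomorphism type of the solution set does not change for small $\varepsilon>0$. Now $w$ can be eliminated, and the solution set becomes the boundary of the compact manifold

$$B=\{(x,z)\in M^>\times\mathbb R^k\mid\Theta(x,z)\le1\},\qquad\Theta(x,z)=\sum_j\theta\Big(\ln\frac{(a_j^\top z)^2+\varepsilon}{g_j(x)}\Big).$$

Scaling $z$ retracts $B$ to $M'=\{x\in M^>\mid\Theta(x,0)\le1\}$. By LICQ there is a vector field on $M$ along which each $g_j$ increases wherever it is small. For small $\varepsilon$ it decreases $\Theta(\cdot,0)$ strictly wherever this function is positive. Its flow retracts $M^>$ to $M'$. Thus $B$ is homotopy equivalent to $M$, and Lefschetz duality gives

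$$b(N^*)=b(\partial B)\le b(B)+b(B,\partial B)=2b(M).$$

Moreover $H_1(B,\partial B)\cong H^{\dim M+k-1}(M)=0$, so $N^*$ is connected.

For a simple polytope we have $k=n$. The quotients in $\Theta$ are convex functions, and $\theta\circ\ln$ is convex and non-decreasing because $\theta''\ge\theta'\ge0$. So $B$ is a smooth convex body in $\mathbb R^{2n}$, and its boundary is diffeomorphic to $S^{2n-1}$. $\square$

## 6. Final remarks

Theorems 4.3 and 5.1 locate the source of the growth. Critical points, local minimizers and the index formula of [10] can all be preserved while the topological complexity at most doubles. For simple polytopes of fixed dimension, the complexity must grow with the number of facets once the lifted critical sets have to be non-degenerate manifolds.

Theorem 4.1 and Remarks 4.4 and 4.7 show that the least complexity of a non-degenerate equalization is proportional to the number of vertices for simple polytopes of dimension at most three, and for the products in Theorem 4.6. We have not determined its order for an arbitrary simple polytope of dimension $n\ge4$. In particular, we do not know whether $b(N)$ is always at least $c_n$ times the number of vertices, with $c_n>0$ depending only on $n$.
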